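\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Had}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\rank}{rank}

\newtheorem{Rem}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Interdependence or latent blocks in multiplex networks:\\ a sharp threshold and a computational gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two kinds of ties may occur on the same pairs of actors because they are interdependent, or because both follow the same latent blocks. We determine when these explanations can be told apart in the multiplex stochastic block model, without assuming that the blocks can be recovered. Consider $n$ nodes, at most $Q$ blocks with $1\ll Q\ll\sqrt n$, and edge probabilities at most $\rho$, where $\log Q/n\ll\rho\le 1/2$. For weakly correlated layers, the smallest average conditional covariance that can be detected is
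$(2+o(1))\rho(1-\rho)\log Q/n$.
Above this value a test based on a tilted likelihood has vanishing errors, and below it no test beats guessing. For arbitrary correlations the threshold is obtained within a factor two. We also find the sharp threshold for H\"older graphons. Finally, a spectral test succeeds at order $\rho Q/n$, and for $Q\le \min(n^{1/4},n\rho)$ we prove that low-degree polynomials fail at order $\rho Q^{1-\eps}/n$. This is evidence that the cost of the unknown blocks, which is $\log Q$ statistically, is $Q^{1-o(1)}$ for efficient procedures.
\end{abstract}

\section{Introduction}

Social actors are seldom tied in one way only. They exchange advice, money and favors, and the data form a multiplex network, that is, several graphs (layers) on one set of nodes. Ties of different kinds tend to fall on the same pairs, and this has two possible explanations. The ties may be interdependent. Alternatively, the actors may hold latent positions which favor both ties, each tie being then formed independently. \citet{CJO} decompose the covariance between layers along these lines, and \citet{ST} discuss a similar confounding between homophily and contagion.

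The multiplex stochastic block model (SBM) of \citet{BDLB} contains both mechanisms, since the joint law of the ties is left free within each pair of blocks. Its authors use it to conclude that, given the blocks, an exchange between two laboratories makes advice between their researchers more likely. A conclusion of this kind supposes that the fitted blocks exhaust the latent structure.

The formal tests proposed since then for block models also work block by block. \citet{XSAV} permute the edges inside the blocks, and \citet{SO} reduce the problem to multiplex Erd\H{o}s--R\'enyi graphs. \citet{SPT} obtain a $\chi^2$ limit for a fixed model whose blocks are recovered exactly. They also treat smooth graphons of density $\rho$, for which their test detects correlations of order $(n\rho)^{-1/2+\eps}$. Neighboring questions are the association between the communities of two layers \citep{GWB} and covariance testing on dependency graphs with unknown means \citep{PJ}. To our knowledge, the smallest interdependence that can be certified when the latent structure cannot be recovered has not been determined.

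In this paper we determine it, with its constant, for dense and sparse networks. On the scale of correlations the threshold is $2\log Q/n$ for $Q$ blocks, and $\log(n\rho)/n$ for Lipschitz graphons. It exceeds the usual standard error $1/n$ by a diverging factor, so that tests which treat the fitted blocks as known cannot be uniformly valid. The optimal test searches over all partitions. For efficient procedures we locate the threshold at $Q^{1-o(1)}/n$, in the framework of low-degree polynomials \citep{KWB}.

Several ideas come from earlier work. Our target is an expected conditional covariance, as in \citet{SP}. The order $\rho\log Q/n$ is that of the mean squared error of graphon estimation \citep{GLZ,KTV}, and its low-degree counterpart was studied by \citet{LG}. That undetectable latent factors distort inference is known for panel data \citep{AWZ}. The upper bound combines a new exponential inequality with a classical union bound on Hellinger affinities \citep{BC}. The lower bound is a second moment argument in the line of \citet{BMNN}, with the truncation used for spiked tensors by \citet{PWB} and \citet{NWZ}. The low-degree bound combines moment matching \citep{LNS} with the recursion of \citet{RSWY} and an orthogonal expansion in the spirit of \citet{SW}.

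Section \ref{sec:model} presents the model and the estimator. Section \ref{sec:results} describes the results, and Section \ref{sec:discussion} discusses their limits. The theorems are stated and proved in Appendices \ref{app:upper} to \ref{app:comp}.

\section{Interdependence in multiplex models}\label{sec:model}

\subsection{Erd\H{o}s--R\'enyi model with two layers}

We observe two directed graphs $X$ and $Y$ on $\{1,\dots,n\}$. A dyad is an ordered pair $e=(i,j)$ with $i\ne j$, and there are $N=n(n-1)$ of them. Let $\B(p,p',c)$ be the law on $\{0,1\}^2$ with means $p,p'$ and covariance $c$. In terms of its four probabilities,
\[
c=\pi^{(11)}\pi^{(00)}-\pi^{(10)}\pi^{(01)},
\]
and the two ties are independent if and only if $c=0$. Put $V(p)=p(1-p)$. In the multiplex Erd\H{o}s--R\'enyi model the pairs $(X_e,Y_e)$ are i.i.d.\ with law $\B(p,p',c)$. Under independence, the empirical covariance has standard error about $\sqrt{V(p)V(p')}/n$.

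\subsection{Stochastic block model with two layers}

Each node now has an unknown label $z_i\in\{1,\dots,Q\}$. The dyads are independent, with
\[
(X_e,Y_e)\sim\B(p_e,p'_e,c_e),\qquad (p_e,p'_e,c_e)\ \text{a function of }(z_i,z_j).
\]
For $\rho,\kappa\in(0,1]$, let $\Theta(Q,\rho,\kappa)$ be the set of these models such that, for all $e$,
\begin{equation}\label{eq:class}
p_e\le\rho,\qquad p'_e\le\rho,\qquad |c_e|\le\kappa\sqrt{V(p_e)V(p'_e)}.
\end{equation}
The last condition bounds the conditional correlations and is void for $\kappa=1$. The blocks may be empty, unbalanced or arbitrarily similar. We measure interdependence by
\[
\gamma=\frac1N\sum_e c_e .
\]
The minimax risk for testing conditional independence at separation $g$ is
\[
\Risk(g)=\inf_{\psi}\Big\{\sup_{c\equiv0}\E\psi+\sup_{|\gamma|\ge g}\E(1-\psi)\Big\},
\]
where $\psi$ ranges over all tests and the suprema are over the class under study. Finally, set
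\[
v=\max_{0\le p\le\rho}V(p)\in[\rho/4,\rho],\qquad \Delta=\frac{v\log Q}{n}.
\]
The numbers $Q,\rho,\kappa$ depend on $n$, and limits are taken as $n\to\infty$. We use three assumptions.

\smallskip
\noindent\emph{Assumption $\A_1$}: $Q\to\infty$, however slowly, and $Q=o(\sqrt n)$.\\
\emph{Assumption $\A_2$}: $\log Q=o(n\rho)$.\\
\emph{Assumption $\A_3$}: $\kappa\to0$ and $\kappa\ge 2\log Q/n$.

\begin{Rem}
Assumption $\A_3$ does not restrict the null hypothesis. Its second part only leaves room for alternatives near the threshold. In sparse networks with bounded odds ratios, $|c_e|=O(p_ep'_e)$, so the correlations tend to zero automatically.
\end{Rem}

\begin{Rem}
Our upper bounds hold for every labeling, hence also when the labels are random. Our lower bounds use i.i.d.\ uniform labels and a constant $c_e$, so they hold in the formulation of \citet{BDLB} as well. Both apply to any given pair of layers in a larger multiplex: ignore the other layers for the upper bounds, and take them empty for the lower bounds.
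\end{Rem}

\paragraph{Tilted maximum likelihood.}
Let $L_b(x)=b^x(1-b)^{1-x}$. For arrays $b=(b_e)$ and $b'=(b'_e)$, and for $t\in\mathbb R$, define
\[
F_t(b,b')=\sum_e\Big\{\log L_{b_e}(X_e)+\log L_{b'_e}(Y_e)+t\,(X_e-b_e)(Y_e-b'_e)\Big\}.
\]
This is the log-likelihood of independent layers, tilted by the residual covariance. Let $\G$ be the set of pairs $(b,b')$ which are blockwise constant for a common labeling with $Q$ labels, and whose values lie in $\{\rho j/n^3:1\le j<n^3\}$. Our estimator is
\begin{equation}\label{eq:est}
\widehat\gamma=\frac{1}{2\lambda N}\Big\{\max_{\G}F_{\lambda}-\max_{\G}F_{-\lambda}\Big\},\qquad \lambda=\frac{1-\sqrt\kappa}{v}.
\end{equation}
The two maxima may be attained at different partitions, and neither needs to be close to the true one. We show that each maximum overfits by at most about $2n\log Q$, even for a step $\lambda$ as large as this one. The error is inversely proportional to the step, which is what gives the optimal constant.

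\section{Analysis of the detection threshold}\label{sec:results}

\subsection{The sharp threshold}

The main result is that, under $\A_1$--$\A_3$, on $\Theta(Q,\rho,\kappa)$ and for every fixed $\eps\in(0,1)$,
\begin{equation}\label{eq:main}
\Risk\Big((2+\eps)\frac{v\log Q}{n}\Big)\longrightarrow0,\qquad
\Risk\Big((2-\eps)\frac{v\log Q}{n}\Big)\longrightarrow1
\end{equation}
(Theorems \ref{th:upper} and \ref{th:lower}). Near independence, $\widehat\gamma$ has error at most $(1+o(1))\Delta$, and no estimator does better. Without any restriction on the correlations, the threshold lies between $(2-o(1))\Delta$ and $(4+o(1))\Delta$.

The factor two has a simple origin. Undetectable blocks which move both layers in the same direction create an apparent covariance up to $\Delta$. Undetectable blocks which move them in opposite directions conceal the same amount.

\begin{Rem}
Theorem \ref{th:lower} gives an SBM with conditionally independent layers which cannot be distinguished from an Erd\H{o}s--R\'enyi multiplex whose covariance is almost $\log Q$ standard errors. Consider any procedure which selects one block on Erd\H{o}s--R\'enyi data, and then tests independence as if its blocks were true. On this SBM its type I error tends to one. This holds whatever the clustering algorithm and the selection criterion.
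\end{Rem}

\subsection{Continuous latent positions}

The blocks may be only an approximation. Suppose that the edge probabilities are $\beta$-H\"older functions of latent positions in dimension $m$, and let $d=n\rho$. When $d\to\infty$ and $d^{m/\beta}\le n$, the same estimator attains the sharp threshold
\[
\frac m\beta\cdot\frac{v\log d}{n}
\]
(Theorem \ref{th:graphon}), which does not depend on the H\"older constant. In a sparse network with degrees close to $d$, this corresponds to a conditional odds ratio of about $1+(m/\beta)\log d/d$. For correlations of constant sign, the detectable order is thus $\log d/n$, to be compared with $d^{-1/2+\eps}$ in \citet{SPT}. Their test, stated for undirected graphs, has other merits: it is efficient and it also detects correlations which cancel on average.

\subsection{Efficient procedures}

Let $\res(A)$ be the sum of the squared singular values of $A$ beyond the $Q$ largest, and set
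\[
\widehat\gamma_{\rm sp}=\frac{\res(X+Y)-\res(X-Y)}{4N}.
\]
This estimator detects covariances of order $vQ/n$ (Theorem \ref{th:spectral}). Conversely, Theorem \ref{th:lowdeg} exhibits two SBMs, with conditional covariances $0$ and $vQ^{1-\eps}/n$, whose means differ by a vanishing fraction of a standard deviation on every polynomial of degree at most $Q^{\eps/9}$. By Theorem \ref{th:upper}, $\widehat\gamma$ separates them with vanishing errors.

This degree is much larger than $\log n$ as soon as $Q\ge(\log n)^{10/\eps}$. Failure at such degrees is standard evidence, though not a proof, of hardness in polynomial time. \citet{SPT} obtained another gap by confining the correlation to a planted clique. Here the covariance is the same on every dyad, and the difficulty comes from the nuisance blocks alone.

\section{Discussion}\label{sec:discussion}

Inference on interdependence does not require recovering the blocks. It requires a bound on their number, which enters only through its logarithm. This bound is a real assumption: Theorem \ref{th:lower} shows that it cannot be checked on the data. Our results are asymptotic, and they do not call into question the strong effects reported by \citet{BDLB}.

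Some cases remain open. We have not found the exact constant without $\A_3$, and we have not treated $Q\gtrsim\sqrt n$. The estimator \eqref{eq:est} uses the bounds $\rho$ and $\kappa$. The computational lower bound concerns polynomials only, and $Q\le n^{1/4}$. Finally, conditional covariances which cancel on average are not seen by $\gamma$ and call for another functional.

\appendix

\section{Accuracy of the tilted likelihood estimator}\label{app:upper}

\begin{theorem}\label{th:upper}
Assume $\A_1$--$\A_3$ and fix $\eps\in(0,1)$. On $\Theta(Q,\rho,\kappa)$,
\[
\sup\P\big(|\widehat\gamma-\gamma|>(1+\eps)\Delta+\eps|\gamma|\big)\to0
\qquad\text{and}\qquad \Risk\big((2+\eps)\Delta\big)\to0 .
\]
On $\Theta(Q,\rho,1)$, both statements hold for the same estimator with $2\Delta$ in place of $\Delta$.
\end{theorem}

\subsection{An exponential inequality}

A sparse Bernoulli variable is not sub-Gaussian with its own variance. The next lemma bounds the resulting excess by a term which will cancel between the two layers.

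\begin{lemma}\label{lem:one}
Let $k=(1-2\rho)_+/v$ and $\Psi(a)=a^2+\frac34ka^3$. Let $p,b\in[0,\rho]$, $\bar p=(p+b)/2$, $a=|b-p|/2$ and $a'\in[0,\rho/2]$. If $|\theta|\le a'/v$, then
\[
2v\log\sum_{x\in\{0,1\}}\sqrt{L_p(x)L_b(x)}\,e^{\theta(x-\bar p)}\le\Psi(a')-\Psi(a).
\]
\end{lemma}

\begin{proof}
By continuity we may take $p,b\in(0,1)$. Let $J(y)=\KL(y\|p)+\KL(y\|b)$, with Bernoulli divergences. By the Gibbs variational formula, the logarithm equals $\max_{y\in[0,1]}\{\theta(y-\bar p)-J(y)/2\}$. Writing $s=|y-\bar p|$, it suffices to prove
\begin{equation}\label{eq:goal}
2a's-vJ(y)\le\Psi(a')-\Psi(a)\qquad\text{for all }y\in[0,1].
\end{equation}

For $u\in(0,1)$ we have
\begin{equation}\label{eq:tangent}
v/V(u)\ge1+k(\rho-u).
\end{equation}
If $\rho<1/2$, this is the tangent inequality at $\rho$ for the convex function $1/V$. Otherwise it says that $V\le1/4$. Since $\KL(y\|p)=\int_p^y(y-u)V(u)^{-1}du$, we have $J(y)=\int w/V$, where
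\[
w(u)=|y-u|\big(\ind\{u\text{ is between }p\text{ and }y\}+\ind\{u\text{ is between }b\text{ and }y\}\big).
\]
Direct integration gives $\int w=s^2+a^2$ and $\int w(u)(u-\rho)_+du=(y-\rho)_+^3/3$. Between $p$ and $b$, $w(u)\ge|y-u|$ and $\rho-u\ge\max(p,b)-u$. Hence
\[
\int w(u)(\rho-u)_+du\ge(2a)^3\min_{t_0}\int_0^1|t-t_0|\,t\,dt=\frac83\Big(1-\frac1{\sqrt2}\Big)a^3\ge\frac34a^3 .
\]
With \eqref{eq:tangent}, this yields $vJ(y)\ge s^2+\Psi(a)-k(y-\rho)_+^3/3$, and so
\begin{equation}\label{eq:cubic}
2a's-vJ(y)\le a'^2-\Psi(a)-(s-a')^2+\tfrac13k(y-\rho)_+^3 .
\end{equation}
This proves \eqref{eq:goal} if $k=0$ or $y\le\rho$.

Now let $\rho<1/2$ and $y>\rho$. Note that $ka'\le1/2$, and put $y_0=\max(\rho,\bar p+2a')<1$. If $y\le y_0$, then $y-\rho\le s\le2a'$. By \eqref{eq:cubic} it is enough that
\[
(s-a')^2+k\big(\tfrac34a'^3-\tfrac13s^3\big)\ge0 .
\]
The left side is affine in $k$. It is nonnegative at $k=0$, and at $k=1/(2a')$ it equals $a'^2\{\frac1{24}+\frac16(2-s/a')^3\}\ge0$. This settles $y\le y_0$.

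Finally, the left side of \eqref{eq:goal} is concave on $[\rho,1]$, and by \eqref{eq:tangent}
\[
vJ'(y_0)=\int_p^{y_0}\frac vV+\int_b^{y_0}\frac vV\ge2(y_0-\bar p)-k(y_0-\rho)^2\ge4a'-4ka'^2\ge2a' .
\]
It is therefore nonincreasing on $[y_0,1]$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:central}
There is an absolute constant $C_0$ with the following property. Let the dyads be independent and satisfy \eqref{eq:class}, with or without a block structure. Let $(b,b')\in\G$ and $D=F_t(b,b')-F_t(p,p')$. If $|t|\le(1-C_0\kappa)/v$, then $\E e^{D/2}\le1$. If $|t|\le1/v$, then $\E e^{D/4}\le1$ whatever $\kappa$.
\end{lemma}

\begin{proof}
By independence it is enough to treat one dyad. Define $\bar p,a$ from $(p,b)$ and $\bar p',a'$ from $(p',b')$, as in Lemma \ref{lem:one}. We have
\[
(X-b)(Y-b')-(X-p)(Y-p')=-(b'-p')(X-\bar p)-(b-p)(Y-\bar p').
\]
Thus $e^{D/2}=\phi(X)\phi'(Y)$, where
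\[
\phi(x)=\sqrt{L_b(x)/L_p(x)}\;e^{\theta(x-\bar p)},\qquad\theta=-t(b'-p')/2,
\]
and $\phi'$ is defined symmetrically. For $|t|\le1/v$ we have $|\theta|\le a'/v$. Applying Lemma \ref{lem:one} to each layer and adding, we get
\begin{equation}\label{eq:prod}
\E\phi(X)\,\E\phi'(Y)\le1 .
\end{equation}
The second claim follows by the Cauchy--Schwarz inequality.

Let $h^2=\sum_x(\sqrt{L_b(x)}-\sqrt{L_p(x)})^2$ and define $h'^2$ likewise. The product in \eqref{eq:prod} is log-convex in $t$, and equals $A=(1-h^2/2)(1-h'^2/2)$ at $t=0$. For $\eta\in[0,1]$ and $|t|\le(1-\eta)/v$, it is therefore at most
\[
A^\eta\le1-\eta(1-A)\le1-\eta(h^2+h'^2)/4 .
\]
Next, $|\theta|\le4a'/\rho\le2$, $\sum_xL_b(x)(x-\bar p)^2\le2\rho$ and $h'^2\ge a'^2/\rho$. Hence, with absolute constants,
\[
\Var\phi(X)\le\E(\phi(X)-1)^2\le2h^2+2\sum_xL_b(x)\big(e^{\theta(x-\bar p)}-1\big)^2\le2h^2+C\rho\theta^2\le C'(h^2+h'^2).
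\]
The same bound holds for $\phi'$. Functions of a binary variable are affine, so \eqref{eq:class} gives $|\Cov(\phi(X),\phi'(Y))|\le C'\kappa(h^2+h'^2)$. Taking $\eta=4C'\kappa$ proves the first claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Let $\bar S=N^{-1}\sum_e(X_e-p_e)(Y_e-p'_e)$, whose mean is $\gamma$. Each summand has second moment $V(p_e)V(p'_e)+c_e(1-2p_e)(1-2p'_e)$. Since $c_e\ge-\rho^2$, we have $|c_e|\le c_e+2\rho^2$. As $N\Delta^2/\rho^2\to\infty$ and $N\Delta\to\infty$, it follows that, uniformly,
\begin{equation}\label{eq:var}
\Var\bar S\le(3\rho^2+|\gamma|)/N=o\big((\Delta+|\gamma|)^2\big).
\end{equation}
With $G_\pm=\max_\G F_{\pm\lambda}-F_{\pm\lambda}(p,p')$, definition \eqref{eq:est} reads
\begin{equation}\label{eq:decomp}
\widehat\gamma-\bar S=\frac{G_+-G_-}{2\lambda N}.
\end{equation}

Round $p_e$ and $p'_e$ to the grid in the direction of $\rho/2$. This gives $(b,b')\in\G$ with $|b_e-p_e|\le\rho n^{-3}$ and $L_{b_e}\ge(1-2n^{-3})L_{p_e}$, and likewise for $b'$. Therefore $G_\pm\ge-1$ for large $n$.

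For large $n$ we have $C_0\kappa\le\sqrt\kappa$. Lemma \ref{lem:central}, Markov's inequality and a union bound give
\begin{equation}\label{eq:union}
\P\big(G_\pm>2\log|\G|+2n\big)\le e^{-n}.
\end{equation}
By $\A_1$, $\log|\G|\le n\log Q+6Q^2\log n=(1+o(1))n\log Q$; to see this, treat $Q\le n^{1/4}$ and $Q>n^{1/4}$ separately. Hence $|\widehat\gamma-\bar S|\le(1+o(1))\Delta$ with probability at least $1-2e^{-n}$. Together with \eqref{eq:var}, this proves the first statement.

Apply it with $\eps'>0$ so small that $(1-\eps')(2+\eps)>2(1+\eps')$. The test which rejects when $|\widehat\gamma|>(1+\eps')\Delta$ then has both errors tending to zero. On $\Theta(Q,\rho,1)$, the second claim of Lemma \ref{lem:central} gives \eqref{eq:union} with the bound doubled, and the rest is unchanged. \qed

\section{Undetectable blocks and optimality of the threshold}\label{app:lower}

\begin{theorem}\label{th:lower}
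Assume $\A_1$--$\A_3$ and fix $\eps\in(0,1)$. Put $\delta^2=(1-\eps/2)\Delta$ and $p_0=\min(\rho,1/2)-\delta$. For large $n$ there are two multiplex SBMs $\P_0$ and $\P_1$, with at most $Q$ equiprobable blocks and satisfying \eqref{eq:class}, such that:
\begin{enumerate}
\item[(i)] $c\equiv0$ under $\P_0$, and $c\equiv2\delta^2$ under $\P_1$;
\item[(ii)] both laws of $(X,Y)$ are at total variation distance $o(1)$ from $\B(p_0,p_0,\delta^2)^{\otimes N}$.
\end{enumerate}
Consequently $\Risk((2-\eps)\Delta)\to1$. Moreover, every estimator of $\gamma$ errs by at least $\delta^2$ with probability at least $1/2-o(1)$ under one of the two models.
\end{theorem}

\subsection{Hiding a Hadamard pattern}

For $R$ a power of two, let $\Had$ be the $R\times R$ matrix with entries $\Had_{ql}=(-1)^{\langle q,l\rangle}$, indexed by $\mathbb F_2^{\log_2R}$. Its operator norm is $\|\Had\|=\sqrt R$.

\begin{lemma}\label{lem:hide}
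Let $\nu$ be a probability on $\{0,1\}^2$ and let $f$ satisfy $\E_\nu f=0$ and $\E_\nu f^2=s$, both depending on $n$. Assume that $\|f\|_\infty\to0$, $R\to\infty$, $R\le n^{1/4}$ and $ns\le4(1-\eps)\log R$ for a fixed $\eps>0$. Let $Z_i=(q_i,l_i,\eta_i,\zeta_i)$ be i.i.d.\ uniform, where $q_i,l_i$ are indices of $\Had$ and $\eta_i,\zeta_i$ are signs. Put
\[
M_{ij}=\eta_i\zeta_j\Had_{q_il_j},\qquad 1\le i,j\le n .
\]
Given $Z$, let the $U_{ij}$ be independent with laws $(1+M_{ij}f)\nu$. Then the law of $U$ is at total variation distance $o(1)$ from $\nu^{\otimes n^2}$.
\end{lemma}

\begin{proof}
Write $\E_\nu$ also for expectation under $\nu^{\otimes n^2}$. Let
\[
\Lambda_Z=\prod_{i,j}\big(1+M_{ij}f(U_{ij})\big),\qquad T_Z=\sum_{i,j}M_{ij}f(U_{ij}).
\]
Call $Z$ balanced if no value is taken by more than $2n/R$ of the $q_i$, or by more than $2n/R$ of the $l_i$. Let $\Omega_Z$ be the event that $Z$ is balanced and $T_Z\le n^2s+n$. Balance fails with probability at most $2Re^{-n/(3R)}$. Given $Z$, $T_Z$ has mean $n^2s$ and variance at most $2n^2s=o(n^2)$. So $\Omega_Z$ has probability $1-o(1)$ in the block model.

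The truncated likelihood ratio $\widetilde\Lambda=\E_Z[\Lambda_Z\ind_{\Omega_Z}]$ is at most the full one, and $\E_\nu\widetilde\Lambda\to1$. It is therefore enough to prove that $\limsup\E_\nu\widetilde\Lambda^2\le1$. With an independent copy $Z'$, we have $\E_\nu\widetilde\Lambda^2=\E K$, where
\[
K=\E_\nu\big[\Lambda_Z\Lambda_{Z'}\ind_{\Omega_Z}\ind_{\Omega_{Z'}}\big].
\]
Note that $K=0$ unless $Z$ and $Z'$ are both balanced.

\smallskip\noindent\textbf{Step 1: heavy rows and columns.}
The type of row $i$ is $(q_i,q'_i)$, and the type of column $j$ is $(l_j,l'_j)$. Let $\tau=(\log R)^{-5}$ and $n_0=\tau n/R\to\infty$. A row is heavy if more than $n_0$ rows have its type, and light otherwise; the same goes for columns. The numbers $A$ and $B$ of heavy rows and columns are i.i.d. If $A=a\ge1$, some $a$ rows have their types in a list of $\lfloor a/n_0\rfloor$ types. Hence, uniformly in $a$,
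\begin{equation}\label{eq:heavy}
\P(A=a)\le\binom naR^{2a/n_0}\Big(\frac{a}{n_0R^2}\Big)^a\le\Big(\frac{eR^{2/n_0}}{\tau R}\Big)^a=R^{-(1-o(1))a}.
\end{equation}

Write $M_{ij}M'_{ij}=\sigma_iG_{ij}\sigma'_j$. Here $\sigma_i=\eta_i\eta'_i$ and $\sigma'_j=\zeta_j\zeta'_j$ are independent uniform signs, independent of the types, and $G_{ij}$ is the entry of $\Had\otimes\Had$ indexed by the two types. A submatrix of $G$ in which row types occur at most $n_1$ times and column types at most $n_2$ times has norm at most $R\sqrt{n_1n_2}$.

Let $G^0$ be $G$ with the entries at heavy rows and heavy columns replaced by zero. It is the sum of two such submatrices: the light rows, and the heavy rows restricted to the light columns. In the balanced case no type occurs more than $2n/R$ times, so
\begin{equation}\label{eq:norm}
\|G^0\|\le2R\sqrt{2n_0n/R}\le3n\sqrt\tau,\qquad \sum_{i,j}M_{ij}M'_{ij}\le AB+\sigma^{\intercal}G^0\sigma' .
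\end{equation}

\smallskip\noindent\textbf{Step 2: the case $A+B\le n/2$.}
Define $\vartheta$ by $\tanh\vartheta=s$, so that $n\vartheta\le4\log R$ for large $n$. Dropping the constraints on $T_Z$ and $T_{Z'}$,
\[
K\le\prod_{i,j}(1+sM_{ij}M'_{ij})=(\cosh\vartheta)^{-n^2}\exp\Big(\vartheta\sum_{i,j}M_{ij}M'_{ij}\Big).
\]
Since $\cosh x\le e^{x^2/2}$, replacing $\sigma$ and then $\sigma'$ by standard Gaussian vectors can only increase the mean of $e^{\vartheta\sigma^{\intercal}G^0\sigma'}$. We have $\vartheta\|G^0\|\to0$ and $\|G^0\|_F\le n$, and $-\log(1-y)\le y(1+y)$ on $[0,1/2]$. Thus
\[
\E_{\sigma,\sigma'}e^{\vartheta\sigma^{\intercal}G^0\sigma'}\le\det\big(I-\vartheta^2G^0G^{0\intercal}\big)^{-1/2}\le\exp\Big\{\frac{n^2\vartheta^2}{2}(1+9n^2\vartheta^2\tau)\Big\}.
\]
Now $(n\vartheta)^4\tau\to0$ and $n^2\log\cosh\vartheta=n^2\vartheta^2/2+o(1)$. Hence, uniformly,
\[
\E[K\mid\text{types}]\le(1+o(1))\,e^{\vartheta AB}.
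\]
If $A+B\le n/2$, then $\vartheta AB\le n\vartheta(A+B)/8\le\frac12(A+B)\log R$. By \eqref{eq:heavy},
\[
\E\big[K\ind\{A+B\le n/2\}\big]\le(1+o(1))\Big(\sum_{a\ge0}R^{-a/3}\Big)^2=1+o(1).
\]

\smallskip\noindent\textbf{Step 3: the case $A+B>n/2$.}
Let $\omega=n^{-2}\sum M_{ij}M'_{ij}$. By \eqref{eq:norm}, $\omega\le\bar\omega:=AB/n^2+3\sqrt\tau$. For $t\in[0,1]$, bound the two indicators in $K$ by $\exp\{t(2n^2s+2n-T_Z-T_{Z'})\}$. The expectation then factorizes over the entries. The $n^2(1-\omega)/2$ entries with $M_{ij}=-M'_{ij}$ each contribute $1-s$. The others each contribute
\[
\E_\nu(1\pm f)^2e^{\mp2tf}=1+s(1-4t+2t^2)+O(s\|f\|_\infty).
\]
Collecting the terms,
\[
\log K\le n^2s\,\{\omega(1-t)^2+t^2\}+o(n\log R).
\]
With $t=\bar\omega/(1+\bar\omega)$, the expression in braces is at most
\[
\frac{\bar\omega}{1+\bar\omega}\le\frac{\sqrt{\bar\omega}}2\le\frac{A+B}{4n}+\tau^{1/4}.
\]
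Therefore $\log K\le(1-\eps)(A+B)\log R+o(n\log R)$, uniformly. By \eqref{eq:heavy},
\[
\E\big[K\ind\{A+B>n/2\}\big]\le(n+1)^2R^{-\eps n/2+o(n)}\to0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

Put $V_0=V(p_0)$, $\nu_0=\B(p_0,p_0,0)$, $\tilde x=(x-p_0)/\sqrt{V_0}$ and $\tilde y=(y-p_0)/\sqrt{V_0}$. The functions $1,\tilde x,\tilde y,\tilde x\tilde y$ form an orthonormal basis for $\nu_0$, and
\begin{equation}\label{eq:density}
\frac{d\B(p_0+u,p_0+u',c)}{d\nu_0}=1+\frac{u\tilde x+u'\tilde y}{\sqrt{V_0}}+\frac{uu'+c}{V_0}\,\tilde x\tilde y .
\end{equation}
Let $R$ be the largest power of two with $4R^2\le Q$, so that $\log R\sim\frac12\log Q$. Take the labels and the matrix $M$ of Lemma \ref{lem:hide}, and give dyad $e$ the law
\[
\B(p_0+\delta M_e,\,p_0+\delta M_e,\,0)\ \text{ under }\P_0,\qquad
\B(p_0+\delta M_e,\,p_0-\delta M_e,\,2\delta^2)\ \text{ under }\P_1 .
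\]
By $\A_2$, $\delta=o(\rho)$ and $V_0\sim v$. So the densities \eqref{eq:density} tend to one uniformly, and these laws exist. The correlation under $\P_1$ is $(2-\eps+o(1))\log Q/n$, and \eqref{eq:class} holds by $\A_3$.

Let $\nu=\B(p_0,p_0,\delta^2)$ and $s_0=\delta^2/V_0$. By \eqref{eq:density}, both laws are of the form $(1+M_ef)\nu$, with
\[
f=\frac{\sqrt{s_0}\,(\tilde x\pm\tilde y)}{1+s_0\tilde x\tilde y},
\]
the sign being $+$ for $\P_0$ and $-$ for $\P_1$. In both cases $\E_\nu f=0$, $\|f\|_\infty\to0$ and
\[
n\,\E_\nu f^2\sim2ns_0\sim4(1-\eps/2)\log R .
\]
Lemma \ref{lem:hide}, applied with $\eps/3$, gives (ii) once the diagonal is discarded.

Thus $\P_0$ and $\P_1$ are at distance $o(1)$ from each other. They are mixtures of null and of alternative models respectively, so $\Risk(2\delta^2)\to1$. For any estimator $\widetilde\gamma$, the events $\{|\widetilde\gamma|<\delta^2\}$ and $\{|\widetilde\gamma-2\delta^2|<\delta^2\}$ are disjoint, which gives the last claim. \qed

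\section{Sharp threshold for H\"older graphons}\label{app:graphon}

Fix an integer $m\ge1$ and numbers $\beta\in(0,1]$, $C_W>0$, $w_0\in(0,1)$. Let $\mathcal W(\rho,\kappa)$ be the class of models with independent dyads which satisfy \eqref{eq:class} and
\[
p_{ij}=\rho W(u_i,u_j),\qquad p'_{ij}=\rho W'(u_i,u_j).
\]
Here $u_1,\dots,u_n\in[0,1]^m$ are arbitrary, and $W,W':[0,1]^{2m}\to[w_0,1]$ are $\beta$-H\"older with constant $C_W$. All of these are unknown. The covariances $c_e$ need not be smooth.

\begin{theorem}\label{th:graphon}
Assume that $\rho\le1/2$, $d=n\rho\to\infty$, $d^{m/\beta}\le n$, $\kappa\to0$ and $\kappa\ge(m/\beta)\log d/n$. Let $g_n=(m/\beta)\,v\log d/n$. On $\mathcal W(\rho,\kappa)$, for every fixed $\eps\in(0,1)$,
\[
\Risk\big((1+\eps)g_n\big)\to0\qquad\text{and}\qquad\Risk\big((1-\eps)g_n\big)\to1 .
\]
\end{theorem}

\begin{proof}
For the first limit, use $\widehat\gamma$ with $Q=k^m$ and $k=\lceil(d/\sqrt{\log d})^{1/(2\beta)}\rceil$. Then $\A_1$ and $\A_2$ hold, and $2\Delta\sim g_n$. Relations \eqref{eq:var}, \eqref{eq:decomp} and \eqref{eq:union} did not use the block structure of the truth. It remains to show that $G_\pm\ge-o(n\log d)$ with probability tending to one.

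Label the nodes by the $k^m$ cubes of side $1/k$. There is $(b,b')\in\G$ whose entries are within $O(\rho k^{-\beta})$ of those of $(p,p')$. Since $w_0\rho\le p_e,p'_e\le1/2$, the difference $F_{\pm\lambda}(p,p')-F_{\pm\lambda}(b,b')$ has mean
\[
\sum_e\big\{\KL(p_e\|b_e)+\KL(p'_e\|b'_e)\mp\lambda(b_e-p_e)(b'_e-p'_e)\big\}=O(N\rho k^{-2\beta})=O\big(n\sqrt{\log d}\big).
\]
It is affine in the variables $X_e,Y_e$, with coefficients $O(k^{-\beta})$. Its variance is therefore also $O(n\sqrt{\log d})$, and Chebyshev's inequality concludes.

For the second limit, take $Q=k^m$ with $k=\lfloor(d/\log^2d)^{1/(2\beta)}\rfloor$. Then $\A_1$--$\A_3$ hold and again $2\Delta\sim g_n$. Place the blocks of Theorem \ref{th:lower} at distinct points of $\{1/k,\dots,1\}^m$. The values of $p/\rho$ and $p'/\rho$ lie in $[1-2\delta/\rho,1]$, and $\delta/\rho=O(\sqrt{\log d/d})=o(k^{-\beta})$. On these points the two functions are thus $\beta$-H\"older with constant $C_W$ for large $n$. Extend them with the same constant by McShane's formula, and truncate to $[w_0,1]$. Both models of Theorem \ref{th:lower} are then mixtures of elements of $\mathcal W(\rho,\kappa)$, and $(2-\eps)\Delta\ge(1-\eps)g_n$ for large $n$.
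\end{proof}

\section{Spectral estimator and low-degree polynomials}\label{app:comp}

\subsection{Accuracy of the spectral estimator}

\begin{theorem}\label{th:spectral}
Assume $\A_1$, $\A_2$ and $n\rho\ge\log n$. There is an absolute constant $C$ such that, uniformly on $\Theta(Q,\rho,1)$,
\[
\P\big(|\widehat\gamma_{\rm sp}-\gamma|>CvQ/n+|\gamma|/2\big)\to0 .
\]
\end{theorem}

\begin{proof}
Write $X\pm Y=P^\pm+E^\pm$, where $P^\pm$ is the blockwise constant matrix $p\pm p'$, diagonal included. It has rank at most $Q$. Since $\res$ is the squared Frobenius distance to the matrices of rank at most $Q$,
\[
\|E^\pm\|_F^2-2Q\|E^\pm\|^2\le\res(X\pm Y)\le\|E^\pm\|_F^2 .
\]
Moreover $\|E^+\|_F^2-\|E^-\|_F^2=4N\bar S+O(n\rho^2)$.

Theorem 5.2 of \citet{LR} concerns an undirected graph on $n$ nodes with independent edges of probabilities at most $\rho\ge c\log n/n$. It states that the centered adjacency matrix has norm $O(\sqrt{n\rho})$ with probability at least $1-1/n$. Applied to each layer, seen as a bipartite graph on $2n$ nodes, it gives $\|E^\pm\|^2=O(n\rho)$. Hence $|\widehat\gamma_{\rm sp}-\bar S|=O(\rho Q/n)$ with probability tending to one, and \eqref{eq:var} concludes.
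\end{proof}

\subsection{Failure of low-degree polynomials}

\begin{theorem}\label{th:lowdeg}
Fix $\eps\in(0,1)$, and let $Q\to\infty$ with $Q\le\min(n^{1/4},n\rho)$. For large $n$ there are two multiplex SBMs $\P_0$ and $\P_1$, with at most $Q$ equiprobable blocks and edge probabilities at most $\rho$, such that $c\equiv0$ under $\P_0$, $c\equiv vQ^{1-\eps}/n$ under $\P_1$, and
\[
|\E_1\Pi-\E_0\Pi|\le o(1)\sqrt{\Var_0\Pi}
\]
uniformly over the polynomials $\Pi$ in $(X_e,Y_e)_e$ of degree at most $D=Q^{\eps/9}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: the two models.}
Let $J=\lceil3/\eps\rceil$. The map $a\mapsto(\sum_ga_g^j)_{1\le j\le J}$ on $(0,1)^J$ has an invertible Vandermonde Jacobian at points with distinct coordinates. So there are $a^{(0)},a^{(1)}\in(0,1)^J$, depending only on $\eps$, such that
\begin{equation}\label{eq:match}
\sum_g\big(a_g^{(0)}\big)^j=\sum_g\big(a_g^{(1)}\big)^j\quad(2\le j\le J),\qquad
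\chi:=J^{-2}\sum_g\big(a_g^{(0)}-a_g^{(1)}\big)\in(0,1).
\end{equation}
Let $R$ be the largest power of two with $4JR\le Q$. The labels $Z_i=(g_i,q_i,\eta_i,\zeta_i)$ are i.i.d.\ uniform, where $g_i\in\{1,\dots,J\}$, $q_i$ is an index of $\Had$, and $\eta_i,\zeta_i$ are signs. For $t\in\{0,1\}$, put
\[
M^t_{ij}=\ind\{g_i=g_j\}\sqrt{a^{(t)}_{g_i}}\;\eta_i\zeta_j\Had_{q_iq_j}.
\]
Let $p_0=\rho/2$, $\delta^2=vQ^{1-\eps}/(\chi n)$ and $s=\delta^2/V(p_0)=O(Q^{1-\eps}/n)$. Under $\P_t$, dyad $e$ has law $\B(p_0+\delta M^t_e,p_0+\delta M^t_e,t\chi\delta^2)$. In the notation of \eqref{eq:density}, its density is
\[
\varphi^t_e=1+\sqrt s\,M^t_e(\tilde x+\tilde y)+s\big((M^t_e)^2+t\chi\big)\tilde x\tilde y .
\]
Since $Q\le n\rho$, we have $\delta=o(\rho)$, and so $\varphi^t_e\ge1/2$ for large $n$.

\smallskip\noindent\textbf{Step 2: reduction to a sum over patterns.}
A pattern $\alpha$ is a set of dyads, each marked by $\tilde x$, $\tilde y$ or $\tilde x\tilde y$. We see it as a directed multigraph, the mark $\tilde x\tilde y$ counting as two parallel arcs, and we write $|\alpha|$ for the number of arcs. Let $h_\alpha$ be the product of the marks evaluated on the data. The $h_\alpha$ with $|\alpha|\le D$ span the polynomials of degree at most $D$. Put $\mu_t(\alpha)=\E_th_\alpha$, and define $r$ recursively by
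\begin{equation}\label{eq:rec}
\mu_1(\alpha)=\sum_{\alpha'\subseteq\alpha}r(\alpha')\,\mu_0(\alpha\setminus\alpha'),
\end{equation}
where $\alpha'$ runs over the subsets of the marked dyads. We have $r(\emptyset)=1$. Since the labels are independent, $\mu_0$ and $\mu_1$ are multiplicative over connected components. By induction in \eqref{eq:rec}, so is $r$.

Let $\psi_\alpha=h_\alpha/\prod_{e\in\alpha}\varphi^0_e(X_e,Y_e)$, a function of the data and of the labels. Conditioning on the labels and using orthonormality under $\nu_0$, we get
\[
\E_0[h_\alpha\psi_{\alpha'}]=\ind\{\alpha'\subseteq\alpha\}\,\mu_0(\alpha\setminus\alpha').
\]
By \eqref{eq:rec} and linearity,
\[
\E_1\Pi-\E_0\Pi=\Cov_0(\Pi,\Phi),\qquad\Phi=\sum_{0<|\alpha|\le D}r(\alpha)\psi_\alpha .
\]
Given the labels, terms of $\Phi$ supported on different sets of dyads are orthogonal. The sum of the terms supported on a set $S$ has conditional second moment
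\[
\E_{\nu_0}\Big[\Big(\sum r(\alpha)h_\alpha\Big)^2\Big/\prod_{e\in S}\varphi^0_e\Big]\le2^{|S|}\sum r(\alpha)^2 .
\]
By multiplicativity,
\[
\E_0\Phi^2\le\sum_{0<|\alpha|\le D}2^{|\alpha|}r(\alpha)^2\le e^\Sigma-1,\qquad
\Sigma=\sum_{\substack{\alpha\text{ connected}\\0<|\alpha|\le D}}2^{|\alpha|}r(\alpha)^2 .
\]
It remains to prove that $\Sigma\to0$.

\smallskip\noindent\textbf{Step 3: size of the coefficients.}
Call a pattern even if all its in-degrees and out-degrees are even. Given the labels, the mean of $h_\alpha$ is the product of $\eta_i\zeta_j\Had_{q_iq_j}$ over the arcs $(i,j)$, times a function of the $g_i$ bounded by $(2s)^{|\alpha|/2}$. Averaging over the signs shows that $\mu_t(\alpha)=0$ unless $\alpha$ is even. By \eqref{eq:rec}, the same holds for $r$.

Let $\alpha$ be even and connected, with $k$ nodes and $\ell$ arcs. The mean of $\prod\Had_{q_iq_j}$ is $b^{\log_2R}$, where $b=\E(-1)^{\mathfrak q(\xi)}$, $\mathfrak q(\xi)=\sum_{\rm arcs}\xi_i\xi_j$ and $\xi$ is uniform on $\mathbb F_2^k$. Let $B$ be the $k\times\ell$ incidence matrix over $\mathbb F_2$, which has rank $k-1$. As the degrees are even, the polar matrix of $\mathfrak q$ is $BB^{\intercal}$. Its rank is at least $2(k-1)-\ell$ by Sylvester's inequality. With an independent copy $\xi'$,
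\[
b^2=\E(-1)^{\mathfrak q(\xi')+\xi^{\intercal}BB^{\intercal}\xi'}\le\P(BB^{\intercal}\xi'=0)\le2^{\ell+2-2k}.
\]
Therefore $|\mu_t(\alpha)|\le(2s)^{\ell/2}R^{\ell/2+1-k}$.

Unfolding \eqref{eq:rec} expresses $r(\alpha)$ as a signed sum of at most $(\ell+1)^\ell$ products of moments, one for each ordered partition of the dyads whose first part may be empty. Split the parts into connected components, with $k_1,k_2,\dots$ nodes. Since $\alpha$ is connected, $\sum_j(k_j-1)\ge k-1$. Hence
\begin{equation}\label{eq:r}
|r(\alpha)|\le(\ell+1)^\ell(2s)^{\ell/2}R^{\ell/2+1-k}.
\end{equation}

\smallskip\noindent\textbf{Step 4: summation.}
An even connected pattern has $k\le\ell$. If $k=\ell$, it is either one dyad marked $\tilde x\tilde y$, or a cycle of even length $\ell\ge4$ with alternating orientations. In both cases no nonempty proper subpattern is even, so $r(\alpha)=\mu_1(\alpha)-\mu_0(\alpha)$.

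For the single dyad, $\mu_t(\alpha)=s(J^{-2}\sum_ga^{(t)}_g+t\chi)$, which does not depend on $t$. For the cycle, $\mu_t(\alpha)$ is $\sum_g(a^{(t)}_g)^{\ell/2}$ times a factor which does not depend on $t$. By \eqref{eq:match}, $r(\alpha)=0$ whenever $k=\ell\le2J$.

There are at most $n^k(2k^2)^\ell$ patterns with $k$ nodes and $\ell$ arcs. By \eqref{eq:r}, their contribution to $\Sigma$ is at most
\[
R^2\,\vartheta^\ell\,(R^2/n)^{\ell-k},\qquad\text{where }\vartheta=32D^4ns/R\le Q^{-\eps/2}\text{ for large }n .
\]
Since $R^4\le n$, the terms with $k<\ell$ add up to $O(\vartheta)$. The terms with $k=\ell>2J$ add up to $O(R^2\vartheta^{2J})=O(1/Q)$. Thus $\Sigma\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Armstrong et al.(2022)]{AWZ} Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

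\bibitem[Banks et al.(2016)]{BMNN} Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. \emph{Conference on Learning Theory}.

\bibitem[Barbillon et al.(2015)]{BDLB} Barbillon, P., Donnet, S., Lazega, E. and Bar-Hen, A. (2015). Stochastic block models for multiplex networks: an application to networks of researchers. arXiv:1501.06444.

\bibitem[Barron and Cover(1991)]{BC} Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.

\bibitem[Chandna et al.(2022)]{CJO} Chandna, S., Janson, S. and Olhede, S. C. (2022). Edge coherence in multiplex networks. arXiv:2202.09326.

\bibitem[Gao et al.(2015)]{GLZ} Gao, C., Lu, Y. and Zhou, H. H. (2015). Rate-optimal graphon estimation. \emph{Ann. Statist.} 43.

\bibitem[Gao et al.(2019)]{GWB} Gao, L. L., Witten, D. and Bien, J. (2019). Testing for association in multi-view network data. arXiv:1909.11640.

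\bibitem[Klopp et al.(2017)]{KTV} Klopp, O., Tsybakov, A. B. and Verzelen, N. (2017). Oracle inequalities for network models and sparse graphon estimation. \emph{Ann. Statist.} 45.

\bibitem[Kunisky et al.(2019)]{KWB} Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[Lei and Rinaldo(2015)]{LR} Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. \emph{Ann. Statist.} 43.

\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

\bibitem[Luo and Gao(2024)]{LG} Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Ann. Statist.} 52.

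\bibitem[Niles-Weed and Zadik(2020)]{NWZ} Niles-Weed, J. and Zadik, I. (2020). The all-or-nothing phenomenon in sparse tensor PCA. \emph{Advances in Neural Information Processing Systems} 33.

\bibitem[Park and Jung(2026)]{PJ} Park, Y. and Jung, H. (2026). Minimax testing and estimation of weighted covariance on dependency graphs with unknown means. arXiv:2611.36490.

\bibitem[Perry et al.(2020)]{PWB} Perry, A., Wein, A. S. and Bandeira, A. S. (2020). Statistical limits of spiked tensor models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56.

\bibitem[Rush et al.(2022)]{RSWY} Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2022). Is it easier to count communities than find them? arXiv:2212.10872.

\bibitem[Sawaya and Olhede(2026)]{SO} Sawaya, K. and Olhede, S. (2026). Dependencies in multiplex networks: a motif count approach. arXiv:2603.26225.

\bibitem[Shah and Peters(2020)]{SP} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.

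\bibitem[Shalizi and Thomas(2011)]{ST} Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. \emph{Sociol. Methods Res.} 40.

\bibitem[Sohn and Wein(2025)]{SW} Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. \emph{Symposium on Theory of Computing}.

\bibitem[Song et al.(2023)]{SPT} Song, Y., Priebe, C. E. and Tang, M. (2023). Independence testing for inhomogeneous random graphs. arXiv:2304.09132.

\bibitem[Xiong et al.(2019)]{XSAV} Xiong, J., Shen, C., Arroyo, J. and Vogelstein, J. T. (2019). Graph independence testing. arXiv:1906.03661.

\end{thebibliography}

\end{document}
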